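# High-Order Flow Matching by Staged Regression: Sharp Output Complexity and Order Barriers for Affine Gaussian Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

High-order flow matching aims to learn the first $K$ time derivatives of a $d$-dimensional generative flow by conditional regression. Su et al. [2025] use $Kd$ outputs under a consistency constraint, and ask whether the constraint can be removed. We determine the cost of removing it for affine Gaussian paths, data on a cube, and exact population regression. We allow $R$ stages, each with arbitrary targets that may use the outputs of earlier stages. If $K\le R$, exactly $Kd$ outputs are needed. For fixed $K>R$ and $d\to\infty$, the minimum is $(c+o(1))\,d^n/n!$. Here $n$ is the least integer with $n+n^2+\dots+n^R\ge K$, and $c$ is an explicit integer. In particular, one stage needs $(1+o(1))\,d^K/K!$ outputs. The exponent $n$ is unchanged if the targets may depend on the step size and one asks only for a step that follows the flow to order $K$.

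## 1 Introduction

We determine how many regression outputs it takes to learn the high-order velocities of the standard flow matching model. Flow matching [Lipman et al., 2022] is tractable because its velocity is a conditional expectation. High-order variants also regress on higher derivatives of the conditional paths [Chen et al., 2025, Su et al., 2025]. The hope is that one parallel evaluation of $K$ vector fields gives a Taylor step with local error $O(h^{K+1})$.

This requires the regressed fields to be the derivatives of the marginal flow. Su et al. [2025] impose this as a *consistency constraint*, and list its removal as an open problem in their Section 5. The constraint can fail already at second order, where the two accelerations differ by a covariance term [Tsimpos and Marzouk, 2025]. However, that identity concerns one choice of targets. It leaves room for better targets, nonlinear post-processing, and targets built from previously trained networks. We account for all three.

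**Contributions.** Our results concern the affine Gaussian path with independent coupling, data on a cube, and population regression. Asymptotic statements fix $K$ and $R$ and let $d\to\infty$.

- **Marginalization without the Consistency Constraint.** We give explicit targets that recover the true velocities in $K$ stages with $Kd$ outputs (Proposition 3.1). We then trade stages for outputs (Theorem 3.1).

- **Sharp Output Complexity.** These constructions are optimal for every $K$ and $R$, including the leading constant (Theorem 4.1). A scheme with a smaller leading constant fails for almost every member of a fixed family of smooth densities that are bounded below on the cube.

- **Order Barrier.** With $R$ stages and at most $(1-\epsilon)d^{n+1}/(n+1)!$ outputs, no one-step sampler follows the flow to order above $n+\dots+n^R$ (Theorem 4.2). This holds even when the targets depend on the step size, and the threshold is asymptotically sharp. In particular, any one-stage scheme with $Kd$ outputs has order at most one in high dimension.

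**Organization.** Section 2 fixes the setting. Section 3 defines staged regression and gives the constructions. Section 4 states the lower bounds, and Section 5 discusses their scope. Appendix A covers related work, and Appendices B to E contain the proofs.

**Notation.** We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ and $\gamma_\tau$ for the density of $N(0,\tau I)$. The coefficient of $s^k$ in a Taylor expansion at $0$ is $[s^k]$. For a subspace $F\subseteq\mathbb R^d$, let $\mathcal H_m(F)$ be the space of homogeneous harmonic polynomials of degree $m$ that depend only on the orthogonal projection onto $F$. If $\dim F=\ell\ge2$ and $m\ge2$, its dimension is [Axler et al., 2001, Chapter 5]

$$H_m(\ell)=\binom{\ell+m-1}{m}-\binom{\ell+m-3}{m-2}=(1+o(1))\frac{\ell^m}{m!}\qquad(\ell\to\infty).$$

## 2 Preliminaries

**Affine Conditional Flows.** Let $q$ be a probability measure on $\Omega=[-1,1]^d$. Let $X_1\sim q$ and $X_0\sim N(0,I)$ be independent, and set $X_t=\mu_tX_1+\sigma_tX_0$. The coefficients are smooth on $(0,1)$, with $\mu_0=\sigma_1=0$, $\mu_1=\sigma_0=1$ and $\dot\mu_t>0>\dot\sigma_t$. All times below lie in $(0,1)$.

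Let $p_t$ be the density of $X_t$, and $p_t(\cdot|y)$ its density given $X_1=y$. The conditional and marginal velocities are

$$u_t(x|y)=\dot\mu_ty+\frac{\dot\sigma_t}{\sigma_t}(x-\mu_ty),\qquad u^1(x,t)=\mathbb E[u_t(x|X_1)\mid X_t=x].$$

Conditional expectations are defined at every $x$ by Bayes' rule.

**High-Order Velocities.** Let $\psi_{t,t+h}$ be the flow of $u^1$ from time $t$ to time $t+h$. The $k$-th order velocity is

$$u^k(x,t)=\partial_h^k\,\psi_{t,t+h}(x)\big|_{h=0}.$$

These fields satisfy the total derivative constraints of Su et al. [2025, (3.3)]. The population minimizers of their loss (3.9) are instead

$$\mathbb E\big[\mu_t^{(k)}X_1+\sigma_t^{(k)}X_0\mid X_t=x\big],\qquad k=1,\dots,K.\tag{2.1}$$

**Heat Coordinates.** Fix $(x,t)$ and put $\tau_t=\sigma_t^2/\mu_t^2$. The function

$$P(z,s)=\int\gamma_{\tau_t+s}(x/\mu_t+z-y)\,q(\mathrm dy)\tag{2.2}$$

solves $\partial_sP=\frac12\Delta P$. By Tweedie's formula, the rescaled process $X_t/\mu_t=X_1+\sqrt{\tau_t}X_0$ has marginal velocity $-\frac12\dot\tau\,\nabla\log P$. Hence

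$$\psi_{t,t+h}(x)=\mu_{t+h}\big(x/\mu_t+z(s)\big),\qquad s=\tau_{t+h}-\tau_t,\tag{2.3}$$

where

$$2P(z(s),s)\,z'(s)+\nabla P(z(s),s)=0,\qquad z(0)=0.\tag{2.4}$$

Put $a_k=[s^k]z(s)$. Since $\dot\tau_t\ne0$, the tuples $(u^1,\dots,u^K)(x,t)$ and $(a_1,\dots,a_K)$ determine each other by formulas that do not involve $q$.

The coefficient of $s^{k-1}$ in (2.4) is $2kP(0,0)a_k$ plus terms involving only $P$ and $a_1,\dots,a_{k-1}$. Thus (2.4) determines the $a_k$ recursively.

## 3 Staged High-Order Flow Matching

### 3.1 Staged Regression

**Definition 3.1** (Staged Regression Scheme). An *$R$-stage scheme with $M$ outputs* consists of Borel targets $\phi_1,\dots,\phi_R$ of total dimension $M$ and a Borel read-out $G$. At $(x,t)$, it computes

$$o_j=\mathbb E\big[\phi_j(X_1;x,t,o_1,\dots,o_{j-1})\mid X_t=x\big],\qquad j=1,\dots,R,$$

and returns $G(x,t,o_1,\dots,o_R)$. Neither the targets nor $G$ depend on $q$. Each target is bounded on $\Omega$ in its first argument when the others are fixed.

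We write $M^\star(K,R,d)$ for the least $M$ such that some scheme returns $(u^1,\dots,u^K)(x,t)$ for all $q$, $x$ and $t$.

Thus $o_j$ is the population solution of a least-squares regression in which the earlier stages are frozen.

**Remark 3.1** (Scope). Targets involving $X_0$ are included, because $X_0=(x-\mu_tX_1)/\sigma_t$. So (2.1) is a one-stage scheme with $Kd$ outputs.

For any bounded $\varphi$, the target $\varphi(y)/p_t(x|y)$ produces $\int\varphi\,\mathrm dq/p_t(x)$. An exact evaluation of $u^1$ at *any* point and time is a ratio of such integrals, so it costs $d+1$ outputs. The model therefore also contains explicit Runge–Kutta methods and discretized Picard iterations with $R$ sequential rounds.

### 3.2 Marginalization without the Consistency Constraint

With $K$ stages, $Kd$ outputs suffice.

**Proposition 3.1** (Staged Marginalization). Fix $(x,t)$ and $k\ge1$, and let $\bar x_h=x+\sum_{1\le i<k}h^iu^i(x,t)/i!$. Then

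$$u^k(x,t)=\mathbb E\left[\partial_h^{k-1}\Big|_{h=0}\left\{\frac{p_{t+h}(\bar x_h|X_1)}{p_t(x|X_1)}\big(u_{t+h}(\bar x_h|X_1)-\partial_h\bar x_h\big)\right\}\,\middle|\,X_t=x\right].\tag{3.1}$$

*Proof.* See Appendix B.1. □

The target in (3.1) uses only the values of $u^1,\dots,u^{k-1}$ at $(x,t)$. It requires no simulation and no derivative of a network.

With fewer stages, the cost is governed by the following recursion.

**Definition 3.2** (Degree and Multiplicity). For integers $n\ge2$ and $i\ge0$, set

$$e_0=1,\qquad e_{j+1}=(n-1)e_j+\min\{i,e_j\}+1,\qquad\omega_R(n,i)=e_R-1.\tag{3.2}$$

For $K>R$, the *degree* $n$ is the least positive integer with $n+\dots+n^R\ge K$. The *multiplicity* $c$ is the least $i\ge0$ with $\omega_R(n,i)\ge K$.

We have $\omega_R(n,0)=(n-1)+\dots+(n-1)^R$, and $\omega_R(n,i)=n+\dots+n^R$ for large $i$. So $c$ exists, $c\ge1$ and $n\ge2$.

**Theorem 3.1** (Trading Stages for Outputs). Let $K>R$, with degree $n$ and multiplicity $c$. There is an $R$-stage scheme, with targets polynomial in $X_1$, that returns $(u^1,\dots,u^K)$ and has at most

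$$c\binom{d+n-1}{n}+O_{K,R}(d^{n-1})$$

outputs.

*Proof.* See Appendix B.2. □

## 4 Sharp Lower Bounds for High-Order Flow Matching

Let $\mathcal Q_K$ be the set of polynomials $f$ of degree at most $2K+1$ with $1\le f\le2$ on $\Omega$. It is a convex body in coefficient space. To each $f\in\mathcal Q_K$ we associate the data density $q\propto f\mathbf 1_\Omega$. These densities are smooth and bounded below on $\Omega$, as in Theorem 4.4 of Su et al. [2025].

### 4.1 Output Complexity

**Theorem 4.1** (Sharp Output Complexity). Fix $K,R\ge1$.

1. If $K\le R$, then $M^\star(K,R,d)=Kd$ for every $d$.
2. If $K>R$, with degree $n$ and multiplicity $c$, then
$$M^\star(K,R,d)=(c+o(1))\frac{d^n}{n!}\qquad(d\to\infty).$$

Moreover, failure below these bounds is generic. Suppose that $M<Kd$, or that $K>R$, $M\le(c-\epsilon)d^n/n!$ for some $\epsilon>0$, and $d\ge d_0(K,R,\epsilon)$. Then at each $(x,t)$, an $R$-stage scheme with $M$ outputs returns $(u^1,\dots,u^K)(x,t)$ only for a Lebesgue-null set of $f\in\mathcal Q_K$.

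*Proof.* See Appendix D. □

The leading terms of $M^\star$ in small cases are:

| | $K=2$ | $K=3$ | $K=4$ | $K=5$ | $K=6$ | $K=7$ |
|---|---|---|---|---|---|---|
| $R=1$ | $d^2/2$ | $d^3/3!$ | $d^4/4!$ | $d^5/5!$ | $d^6/6!$ | $d^7/7!$ |
| $R=2$ | $2d$ | $d^2/2$ | $d^2/2$ | $d^2$ | $3d^2/2$ | $d^3/6$ |
| $R=3$ | $2d$ | $3d$ | $d^2/2$ | $d^2/2$ | $d^2/2$ | $d^2$ |

The lower bound rests on the following mechanism. A scheme with few outputs cannot see some harmonic perturbation $T$ of $P$. If one coefficient of the trajectory is uncertain in a direction $y$, then after the next stage a later coefficient is still uncertain in the direction $\nabla T(y)$. A maximizer $w$ of $|T|$ on the unit sphere has $\nabla T(w)$ parallel to $w$. Hence one unseen polynomial sustains the uncertainty through all stages. Needing only one such polynomial is what gives the sharp constant.

### 4.2 Order Barrier

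A sampler need not compute the velocities exactly, and it may adapt its targets to the step size. The next theorem covers both possibilities.

**Theorem 4.2** (Order Barrier). Let $n,R\ge1$, $K=n+n^2+\dots+n^R$, $d\ge K+3$ and $t,\delta\in(0,1)$. There are $b,h_0>0$, depending only on these parameters and on $(\mu,\sigma)$, with the following property.

Let $0<h\le h_0$. Take any $R$-stage scheme, possibly depending on $h$, with

$$M<H_{n+1}(d-K-1)$$

outputs and a read-out $\widehat\psi\in\mathbb R^d$. Draw $f$ uniformly from $\mathcal Q_K$, and then draw $x\sim p_t$. Then

$$\Pr\Big[\,|\widehat\psi-\psi_{t,t+h}(x)|\ge b\,h^{K+1}\Big]\ge1-\delta.$$

*Proof.* See Appendix E. □

**Remark 4.1** (Sharpness). Insert the velocities from Section 3 into a Taylor step. This gives local error $O(h^{K+1})$ with $O(d^n)$ outputs. Order $K+1$ has degree $n+1$ and multiplicity one, so $(1+o(1))d^{n+1}/(n+1)!$ outputs give local error $O(h^{K+2})$. Thus the power of $h$ and the leading term of the threshold are both optimal.

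**Remark 4.2** (Comparison with Existing Works). Take $n=R=1$. No one-stage scheme with fewer than $\binom{d-1}{2}-1$ outputs has local error $o(h^2)$ throughout $\mathcal Q_1$. For large $d$, this covers the Taylor sampler (3.10) of Su et al. [2025] at any fixed order, with any replacement of its targets or update rule.

For example, let $d=3072$. Third order needs more than $4.8\times10^9$ outputs with one stage and more than $4.7\times10^6$ with two. With three stages, $9216$ outputs suffice.

## 5 Discussion, Limitation, and Open Question

Su et al. [2025] seek three properties together: order $K$, only $Kd$ outputs, and regressions that do not depend on one another. For affine Gaussian paths in high dimension and $K\ge2$, any two are attainable but all three are not. The obstruction holds with unlimited data and unrestricted networks.

Our results have four limitations.

1. They count outputs at the population level. They do not bound parameter counts or the sample complexity of the staged targets.
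2. The constants $b$ and $h_0$ depend on $d$, and we do not estimate them. Theorem 4.2 is about order, not about accuracy at a given step size.
3. The error is measured against the marginal flow. A sampler may reach the right law along other trajectories [Obzherin and Khrulkov, 2026], and we claim no Wasserstein lower bound.
4. Definition 3.1 excludes targets that depend on the output being trained. It also excludes multistep methods, which reuse information from earlier steps.

When the targets may depend on $h$, our results give the exponent of $d$ for every order, but for $K>R$ they give the leading constant only when $c=1$. The constant for $c>1$ is open in that setting.

## 6 Concluding Remarks

For affine Gaussian paths, the consistency constraint can be removed by staging the regressions. With $K$ stages this costs no extra outputs. With $R<K$ stages it costs $(c+o(1))d^n/n!$ outputs, and no choice of targets or read-out in the staged model does better.

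**Related Work.** Appendix A compares these results with earlier ones and credits the tools we use.

## References

- S. Axler, P. Bourdon, W. Ramey. *Harmonic Function Theory*, 2nd ed. Springer, 2001.
- R. Brent, H. T. Kung. Fast algorithms for manipulating formal power series. *J. ACM*, 1978.
- B. Chen et al. High-order matching for one-step shortcut diffusion models. Preprint, 2025.
- T. Dockhorn, A. Vahdat, K. Kreis. GENIE: Higher-order denoising diffusion solvers. *NeurIPS*, 2022.
- H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 1962.
- R. Frongillo, I. Kash. Elicitation complexity of statistical properties. *Biometrika*, 2021.
- A. Iserles, S. Nørsett. On the theory of parallel Runge–Kutta methods. *IMA J. Numer. Anal.*, 1990.
- K. Jackson, S. Nørsett. The potential for parallelism in Runge–Kutta methods, Part 1. *SIAM J. Numer. Anal.*, 1995.
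- Y. Jiao, N. Li, C. Cai, G. Li. Are first-order diffusion samplers really slower? A fast forward-value approach. arXiv:2512.24927, 2025.
- B. Kacewicz. Asymptotically tight worst case complexity bounds for initial-value problems with nonadaptive information. arXiv:1709.09951, 2017.
- P. Kacham, D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.
- Y. Kou, Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.
- Y. Lipman, R. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. arXiv:2210.02747, 2022.
- C. Lu et al. Maximum likelihood training for score-based diffusion ODEs by high-order denoising score matching. *ICML*, 2022.
- C. Meng, Y. Song, W. Li, S. Ermon. Estimating high order gradients of the data distribution by denoising. *NeurIPS*, 2021.
- E. Obzherin, V. Khrulkov. Finite-step geometry of marginal-preserving velocity fields in generative flows. arXiv:2610.37936, 2026.
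- R. Skeel, H.-W. Tam. Limits of parallelism in explicit ODE methods. *Numer. Algorithms*, 1992.
- M. Su, J. Y.-C. Hu, Y.-C. Lee, N. Zhu, J.-H. Chung, S. Wu, Z. Song, M. Chen, H. Liu. High-order flow matching: Unified framework and sharp statistical rates. *NeurIPS*, 2025.
- J. Traub, G. Wasilkowski, H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.
- P. Tsimpos, Y. Marzouk. An Eulerian perspective on straight-line sampling. arXiv:2510.11657, 2025.
- Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

# Appendix

## A Related Work

**Learning High-Order Dynamics.** Tsimpos and Marzouk [2025] express the gap between the regressed and true accelerations through the conditional covariance of the velocity. Meng et al. [2021] learn higher derivatives of the noisy density by denoising, and Lu et al. [2022] place frozen lower-order models inside higher-order targets. Dockhorn et al. [2022] obtain the acceleration by differentiating a trained network. Our upper bounds combine the denoising and staging ideas with Newton-type lifting of power series [Brent and Kung, 1978]. Our main contribution is the matching lower bound.

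**Order Barriers.** An explicit Runge–Kutta method with $R$ sequential rounds has order at most $R$ [Iserles and Nørsett, 1990, Jackson and Nørsett, 1995]; see also Skeel and Tam [1992]. These results concern methods that combine evaluations linearly. For the flows studied here, Theorem 4.2 with $n=1$ extends this barrier to arbitrary regression outputs and nonlinear read-outs, up to the sharp threshold $(1+o(1))d^2/2$. Larger $n$ gives the later barriers.

Jiao et al. [2025] bound the order of specific diffusion solvers. Kacewicz [2017] compares adaptive and nonadaptive information for ODEs of finite smoothness in fixed dimension.

**Query and Output Lower Bounds.** Xun and Price [2026] and Kou and Wang [2026] bound the queries and rounds needed to sample in total variation from approximate scores. Our outputs are exact and our criterion is local order, so the results are not comparable.

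Kacham and Woodruff [2023] trade rounds against linear measurements in noisy matrix recovery. Frongillo and Kash [2021] study how many outputs a loss needs in order to determine a statistic. We know of no earlier result giving the output complexity of high-order velocities.

Lemma C.1 is standard in average-case complexity [Traub et al., 1988]. Lemma C.2 is a quantitative relative of the maximal-rank argument of Flanders [1962].

## B Proofs in Section 3

### B.1 Proof of Proposition 3.1

Let $x_h=\psi_{t,t+h}(x)$. Taylor's theorem gives

$$\bar x_h=x_h+O(h^k),\qquad\partial_h\bar x_h=u^1(x_h,t+h)-\frac{h^{k-1}}{(k-1)!}u^k(x,t)+O(h^k).$$

Therefore

$$\begin{aligned}\int p_{t+h}(\bar x_h|y)\big(u_{t+h}(\bar x_h|y)-\partial_h\bar x_h\big)\,q(\mathrm dy)&=p_{t+h}(\bar x_h)\big(u^1(\bar x_h,t+h)-\partial_h\bar x_h\big)\\&=p_t(x)\frac{h^{k-1}}{(k-1)!}u^k(x,t)+O(h^k).\end{aligned}$$

The integrand is smooth and $q$ has compact support. Differentiate $k-1$ times under the integral at $h=0$ and divide by $p_t(x)$. Bayes' rule then gives (3.1). □

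### B.2 Proof of Theorem 3.1

Let $(e_j)$ be given by (3.2) with $i=c$. We show by induction that $j$ stages determine $a_k$ for all $k<e_j$. There is nothing to prove for $j=0$.

**Step 1: The Outputs.** Put $e=e_j$, $e'=e_{j+1}$ and $r=\min\{c,e\}$, so that $e'-1=(n-1)e+r\le ne$. The curve $\bar z(s)=\sum_{k<e}a_ks^k$ is known. Stage $j+1$ obtains the numbers

$$\frac{[s^l]\,(\partial_z^\alpha P)(\bar z(s),s)}{P(0,0)}\qquad\text{for}\quad\begin{cases}|\alpha|\le n-1,&0\le l<e'-1,\\|\alpha|=n,&0\le l<r.\end{cases}\tag{B.1}$$

Each is the conditional expectation of the target

$$\frac{[s^l]\,(\partial^\alpha\gamma_{\tau_t+s})(x/\mu_t+\bar z(s)-X_1)}{\gamma_{\tau_t}(x/\mu_t-X_1)},$$

which is a polynomial in $X_1$.

**Step 2: The New Coefficients.** Write $z=\bar z+\zeta$, where $\zeta=O(s^e)$. For $F=P$ and for $F=\nabla P$,

$$F(z,s)=\sum_{|\beta|\le n-1}(\partial_z^\beta F)(\bar z,s)\frac{\zeta^\beta}{\beta!}+O(s^{ne}).$$

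Derivatives of $P$ of order $n$ occur only with a factor $\zeta^\beta=O(s^{(n-1)e})$. Modulo $s^{e'-1}$, only their first $r$ coefficients matter.

So (B.1) determines equation (2.4), divided by $P(0,0)$, as an equation for $\zeta$ modulo $s^{e'-1}$. Solving recursively gives $a_e,\dots,a_{e'-1}$. This completes the induction, and $e_R-1\ge K$.

**Step 3: The Count.** Outputs with $|\alpha|\le n-1$ number $O_{K,R}(d^{n-1})$ in total. For $|\alpha|=n$ and $l<r\le e$, the number in (B.1) depends on $\bar z$ only through $a_1,\dots,a_l$. It is therefore unchanged at later stages and needs to be obtained only once. Since $l<c$, there are at most $c\binom{d+n-1}{n}$ such outputs. □

## C Auxiliary Lemmas for Section 4

Appendix C.1 reduces the problem to linear measurements of a Gaussian polynomial. Appendix C.2 shows how uncertainty passes from one stage to the next. Throughout, we fix $(x,t)$, an integer $K\ge1$, and an $R$-stage scheme with $M$ outputs.

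### C.1 Reduction to a Gaussian Polynomial

**The Prior.** Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $2K+1$. For $f\in\mathcal P$, define $P$ by (2.2) with $f\mathbf 1_\Omega\,\mathrm dy$ in place of $q$. Let $J\in\mathcal P$ be the Taylor polynomial of $P(\cdot,0)$ at $0$.

For $f\in\mathcal Q_K$, omitting the normalization of $q$ does not change (2.4), and $0<J(0)\le2$.

The linear map $f\mapsto J$ is a bijection of $\mathcal P$. Indeed, the functions $y\mapsto(\partial^\alpha\gamma_{\tau_t}/\gamma_{\tau_t})(x/\mu_t-y)$ with $|\alpha|\le2K+1$ form a basis of $\mathcal P$. So $J=0$ forces $\int_\Omega f(y)^2\gamma_{\tau_t}(x/\mu_t-y)\,\mathrm dy=0$, and hence $f=0$.

Draw $f$ with independent standard Gaussian coefficients. Define $\|J\|$ to be the Euclidean norm of the coefficients of $f$. Then $J$ is standard Gaussian in $(\mathcal P,\|\cdot\|)$, and $J(0)\ne0$ almost surely.

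The bijection depends continuously on $x$. Hence there is a constant $\kappa$, uniform over $x$ in any fixed ball, such that

$$\|U\|\le\kappa\max_{|z|\le1}|U(z)|\qquad\text{for all }U\in\mathcal P.\tag{C.1}$$

**The Outputs.** For $f\in\mathcal Q_K$, a scalar output with target $\phi$ equals $\Lambda(J)/J(0)$, where

$$\Lambda(J)=\int_\Omega\phi(y)\,\gamma_{\tau_t}(x/\mu_t-y)f(y)\,\mathrm dy.$$

The functional $\Lambda$ is linear and is determined by the outputs of earlier stages. We use this formula to run the scheme on every $f$ with $J(0)\ne0$.

Let $\mathcal Z\subseteq\mathcal P$ be the common kernel of the $M$ functionals used in a run. It is a random subspace of codimension at most $M$.

**The Trajectory.** For $U\in\mathcal P$, let $U^\sharp(z,s)=(e^{s\Delta/2}U)(z)$, a polynomial in $(z,s)$. Given $a_1,\dots,a_{k-1}$, put $\bar z(s)=\sum_{r<k}a_rs^r$. Define the linear map $L_k:\mathcal P\to\mathbb R^d$ by

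$$L_k(U)=[s^{k-1}]\Big\{\nabla U^\sharp(\bar z(s),s)+2U^\sharp(\bar z(s),s)\,\bar z'(s)\Big\}.\tag{C.2}$$

A monomial $z^\alpha s^l$ of $U^\sharp$ contributes to (C.2) only if $|\alpha|+2l\le2k-1$. Equality requires $|\alpha|=1$ and $l=k-1$.

By the heat equation, $P$ and $J^\sharp$ have the same Taylor coefficients for $|\alpha|+2l\le2K+1$. So (2.4) gives

$$2kJ(0)\,a_k=-L_k(J),\qquad1\le k\le K+1.\tag{C.3}$$

We use (C.3) to define $a_k$ whenever $J(0)\ne0$. The important point is that $a_k$ is a *linear* measurement of $J$ once $J(0),a_1,\dots,a_{k-1}$ are known.

**Schedules.** A *schedule* is a deterministic sequence of integers $1=e_0<e_1<\dots<e_R\le K+1$. For $0\le j\le R$, let

$$\mathcal F_j=\sigma\big(J(0),\ o_1,\dots,o_j,\ a_1,\dots,a_{e_j-1}\big).$$

Let $W_j$ be the common kernel of $U\mapsto U(0)$, the functionals of stages $1,\dots,j$, and the maps $L_k$ with $k<e_j$. Define

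$$\mathcal E_j=\{L_{e_j}(U):U\in W_j,\ \|U\|\le1\},\qquad B_j=L_{e_j}(W_j).$$

These objects are $\mathcal F_j$-measurable. The ellipsoid $\mathcal E_j$ describes the remaining uncertainty in $a_{e_j}$, and $B_j$ is its span.

Since $L_1(U)=\nabla U(0)$, applying (C.1) to linear polynomials gives

$$w/\kappa\in\mathcal E_0\quad\text{for every unit vector }w,\qquad B_0=\mathbb R^d.\tag{C.4}$$

**Lemma C.1** (Adaptive Gaussian Conditioning). Suppose finitely many linear functionals of $J$ are revealed, each chosen measurably from the earlier values. Let $W$ be their common kernel. Conditionally on the values, $J=\bar J+g$, where $\bar J$ is known and $g$ is standard Gaussian in $W$. In particular, this holds for $(\mathcal F_j,W_j)$.

*Proof.* Use induction on the number of functionals. Given the past, the next functional either vanishes on $W$ or reveals the component of $g$ along one known direction in $W$. The orthogonal component is independent of it and is standard Gaussian.

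To obtain $\mathcal F_{j+1}$ from $\mathcal F_j$, reveal the functionals of stage $j+1$ and then $L_{e_j},\dots,L_{e_{j+1}-1}$ in order. By (C.3), each is determined by earlier values. □

### C.2 Propagation of Uncertainty

**Lemma C.2** (Range of a Random Polynomial Matrix). For positive integers $d,D,k$ and $\delta>0$, there is a constant $C$ with the following property.

Let $V,W$ be finite-dimensional Euclidean spaces with $\dim W\le D$. Let $A:W\to\operatorname{Hom}(V,\mathbb R^d)$ be a polynomial map of degree at most $k$, and let $g$ be standard Gaussian in $W$. On an event of probability at least $1-\delta$, the following holds for all $U\in V$, all $y\in\mathbb R^d$ and all $v\in W$ with $\|v\|\le1$. If

$$A(g+\lambda v)U=\lambda^ky\quad\text{for all }\lambda\in\mathbb R,$$

then $y=A(g)U'$ for some $U'\in V$ with $\|U'\|\le C\|U\|$.

*Proof.* **Step 1: Anti-Concentration.** We claim that there is $C_1=C_1(d,D,k,\delta)$ such that every nonzero polynomial $\pi$ on $W$ of degree at most $2kd$ satisfies

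$$\Pr\Big[\max_{\|v\|\le1}|\pi(g+v)|\le C_1|\pi(g)|\Big]\ge1-\delta.\tag{C.5}$$

Fix $\dim W$, and normalize the coefficient vector of $\pi$ in orthonormal coordinates to have length one. The maximum is then at most a constant times $(1+\|g\|)^{2kd}$. So it suffices to show that $\sup_\pi\Pr[|\pi(g)|\le\epsilon]\to0$ as $\epsilon\to0$.

If this fails, compactness gives $\pi_r\to\pi\ne0$ with $\Pr[|\pi_r(g)|\le1/r]$ bounded away from zero. The reverse Fatou lemma then gives $\Pr[\pi(g)=0]>0$, which is impossible.

**Step 2: A Determinant Bound.** For $\eta>0$, let $\Gamma_\eta=AA^*+\eta I$ and $\pi_\eta=\det\Gamma_\eta$. The polynomial $\pi_\eta$ is positive and has degree at most $2kd$. Suppose the event in (C.5) holds for $\pi_\eta$, and let $U,y,v$ satisfy the hypothesis.

Since $A^*\Gamma_\eta^{-1}A\preceq I$, for $0\le\lambda\le1$ we have

$$0\le\lambda^{2k}\,y^\top\operatorname{adj}\Gamma_\eta(g+\lambda v)\,y\le\|U\|^2\pi_\eta(g+\lambda v)\le C_1\|U\|^2\pi_\eta(g).$$

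The expression containing the adjugate is a polynomial in $\lambda$ of degree at most $2kd$. Its coefficient of $\lambda^{2k}$ is $y^\top\operatorname{adj}\Gamma_\eta(g)\,y$. Each coefficient of such a polynomial is bounded by $C_2(k,d)$ times its maximum modulus on $[0,1]$. Dividing by $\pi_\eta(g)$ gives

$$y^\top\big(A(g)A(g)^*+\eta I\big)^{-1}y\le C_1C_2\|U\|^2.\tag{C.6}$$

**Step 3: The Limit.** With probability at least $1-\delta$, the event in (C.5) holds for infinitely many of the polynomials $\pi_{1/r}$. Let $\eta\to0$ along these values in (C.6). The singular value decomposition of $A(g)$ shows that $y$ lies in its range, with a preimage of norm at most $\sqrt{C_1C_2}\,\|U\|$. □

Let $\nu$ be the last coordinate vector, and define the random subspace

$$S=\{\nu,a_1,\dots,a_K\}^\perp,\qquad\dim S\ge d-K-1.$$

For integers $m\ge2$ and $i\ge0$, we say that step $j$ of a schedule has *type* $(m,i)$ if $e_{j+1}=(m-1)e_j+i+1$.

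**Lemma C.3** (Propagation). Suppose step $j$ has type $(m,i)$. For each $\delta>0$ there are a constant $C=C(d,K,\delta)$ and an event of probability at least $1-\delta$ on which the following holds. For every

$$U=\sum_{l\ge i}z_d^{2l}\,T_l\in\mathcal Z\quad\text{with all }T_l\in\mathcal H_m(S),$$

and every $y\in\mathcal E_j$,

$$\nabla T_i(y)\in C\,|J(0)|^{m-1}\|U\|\cdot\mathcal E_{j+1}.\tag{C.7}$$

Consequently, almost surely, $\nabla T_i(B_j)\subseteq B_{j+1}$ for every such $U$.

*Proof.* Write $e=e_j$ and $e'=e_{j+1}$. Let $V$ be the space of polynomials $U=\sum_{l\ge i}z_d^{2l}T_l\in\mathcal P$ such that

- each $T_l$ lies in $\mathcal H_m(\{\nu,a_1,\dots,a_{e-1}\}^\perp)$, and
- the functionals of stages $1,\dots,j+1$ vanish on $U$.

The functionals of stage $j+1$ are determined by $o_1,\dots,o_j$, so $V$ is $\mathcal F_j$-measurable. It contains every $U$ in the statement. The map $U\mapsto T_i$ is well defined and linear, because the $T_l$ do not depend on $z_d$.

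**Step 1: $V\subseteq W_{j+1}$.** Let $U\in V$. Each $T_l$ is harmonic and independent of $z_d$, so

$$U^\sharp(z,s)=\sum_{l\ge i}T_l(z)\,\chi_l(z_d,s),\qquad\chi_l(r,s)=\sum_{p=0}^l\binom{2l}{2p}(2p-1)!!\,r^{2l-2p}s^p,$$

where $(-1)!!=1$. If $r=O(s)$, then $\chi_l=(2l-1)!!\,s^l+O(s^{l+1})$ and $\partial_r\chi_l=O(s^l)$.

Consider the curve $\bar z$ in the definition of $L_k$. Each $T_l$ is invariant under translation along $a_1,\dots,a_{e-1}$. If $k\le e$, then $T_l$ and $\nabla T_l$ vanish along $\bar z$, because $m\ge2$. If $k>e$, homogeneity gives

$$U^\sharp(\bar z,s)=O(s^{me+i}),\qquad\nabla U^\sharp(\bar z,s)=(2i-1)!!\,s^{e'-1}\nabla T_i(a_e)+O(s^{e'}).$$

Since $me+i\ge e'$, we obtain

$$L_k(U)=0\quad(k<e'),\qquad L_{e'}(U)=(2i-1)!!\,\nabla T_i(a_e).\tag{C.8}$$

Also $U(0)=0$. Hence $V\subseteq W_{j+1}$.

**Step 2: Applying Lemma C.2.** Condition on $\mathcal F_j$, and write $J=\bar J+g$ as in Lemma C.1. For $g'\in W_j$ and $U\in V$, define

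$$\beta(g')=-\frac{L_e(\bar J+g')}{2eJ(0)},\qquad A(g')U=\nabla T_i(\beta(g')).$$

The map $A$ is $\mathcal F_j$-measurable and has degree at most $m-1$. By (C.3), $\beta(g)=a_e$. We work on the event of Lemma C.2 with $k=m-1\le K$ and $D=\dim\mathcal P$.

Let $U$ and $y$ be as in the statement. Write $y=-L_e(v)$ with $v\in W_j$ and $\|v\|\le1$. Since $e\le K$ and $T_i\in\mathcal H_m(S)$, the polynomial $T_i$ is also invariant along $a_e$. Therefore

$$A(g+\lambda v)U=\nabla T_i\Big(a_e+\frac{\lambda y}{2eJ(0)}\Big)=\lambda^{m-1}\frac{\nabla T_i(y)}{(2eJ(0))^{m-1}}.$$

Lemma C.2 holds for all $U\in V$ simultaneously, so $U$ may depend on $g$. It gives $U'\in V$ with $\|U'\|\le C\|U\|$ and

$$A(g)U'=\frac{\nabla T_i(y)}{(2eJ(0))^{m-1}}.$$

By Step 1, $U'\in W_{j+1}$ and $L_{e'}(U')=(2i-1)!!\,A(g)U'$. This proves (C.7) after enlarging $C$. The last assertion follows by homogeneity, letting $\delta\to0$. □

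**Lemma C.4** (Invariant Direction). Let $T\in\mathcal H_m(F)$ be nonzero, with $m\ge2$. There is a unit vector $w\in F$ such that $|T(w)|=\max_{|z|\le1}|T(z)|>0$ and $\nabla T(w)=mT(w)\,w$.

*Proof.* Maximize $|T|$ on the unit sphere of $F$. The gradient of $T$ lies in $F$, so the Lagrange condition makes $\nabla T(w)$ parallel to $w$. Euler's identity gives the factor. □

## D Proof of Theorem 4.1

The upper bounds are Proposition 3.1 and Theorem 3.1. For the lower bounds, fix $(x,t)$. Use (2.3) to convert the read-out into estimates $\hat a_1,\dots,\hat a_K$. It suffices to show that, under the Gaussian prior,

$$\Pr[\hat a_k=a_k\text{ for all }k\le K]=0,\tag{D.1}$$

because this prior has the same null sets as Lebesgue measure.

### D.1 The Case $M<Kd$

Condition on $J(0)$ and all outputs. By Lemma C.1, $J$ is a nondegenerate Gaussian on a translate of $W=\{U\in\mathcal Z:U(0)=0\}$. The codimension of $W$ is at most $Kd$.

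Define $\hat L_k$ by (C.2) with $\hat a$ in place of $a$. By the observation after (C.2), $\hat L_k$ vanishes on homogeneous polynomials of degree above $2k-1$. It sends $z_r^{2k-1}$ to a nonzero multiple of the $r$-th coordinate vector.

By this triangular structure, $U\mapsto U(0)$ and the coordinates of $\hat L_1,\dots,\hat L_K$ are $Kd+1$ linearly independent functionals. Hence some $\hat L_k$ is nonzero on $W$.

If all estimates are correct, then (C.3) gives $\hat L_k(J)=-2kJ(0)\hat a_k$. This event has conditional probability zero, which proves (D.1).

### D.2 The Case $K>R$

Suppose $M\le(c-\epsilon)d^n/n!$.

**Step 1: The Schedules.** For each $i\in\{0,\dots,c-1\}$, let $(e_j^{(i)})$ be given by (3.2). By the definition of $c$, we have $e_R^{(i)}\le K$, so this is a schedule. We mark its associated objects with the superscript $(i)$.

Let $j_i$ be the first index with $e_j^{(i)}>i$. Then $j_i<R$, since otherwise $\omega_R(n,i)=n+\dots+n^R\ge K$. The steps $j<j_i$ have type $(n+1,0)$, and the steps $j\ge j_i$ have type $(n,i)$.

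The last step shows that $n+i\le e_R^{(i)}\le K$. So $n+1$ and $n+2(c-1)$ are both at most $2K+1$, and all polynomials below lie in $\mathcal P$.

We work on the almost sure event where the last assertion of Lemma C.3 holds for every step of these $c$ schedules.

**Step 2: The Early Stages Leave Almost All Directions Uncertain.** Let $\ell\ge2$ be the least integer with $H_{n+1}(\ell)>M$. Then $\ell=O(d^{n/(n+1)})=o(d)$.

Fix $i$, and put $F_i=S\cap(B^{(i)}_{j_i})^\perp$. Suppose that $\dim F_i\ge\ell$. Then $\mathcal Z\cap\mathcal H_{n+1}(F_i)$ contains a nonzero polynomial $T$. Lemma C.4 gives a unit vector $w\in F_i$ such that $\nabla T(w)$ is a nonzero multiple of $w$.

We have $w\in B_0^{(i)}=\mathbb R^d$. Applying Lemma C.3 with $U=T$ at each step $j<j_i$ gives $w\in B^{(i)}_{j_i}$. This contradicts $w\in F_i$.

So $\dim F_i<\ell$, and $B^{(i)}_{j_i}$ has codimension at most $\ell+K$. It follows that

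$$F=S\cap\bigcap_{i<c}B^{(i)}_{j_i}\quad\text{satisfies}\quad\dim F\ge d-K-1-c(\ell+K)=(1-o(1))d.$$

**Step 3: One Direction Survives the Remaining Stages.** Consider the space

$$\Big\{\sum_{l=0}^{c-1}z_d^{2l}T_l:\ T_l\in\mathcal H_n(F)\Big\}.$$

Its dimension is $c\,H_n(\dim F)\ge(c-o(1))d^n/n!$, which exceeds $M$ for $d\ge d_0(K,R,\epsilon)$. So it contains a nonzero $U\in\mathcal Z$.

Let $i$ be the least index with $T_i\ne0$. Apply Lemma C.4 to $T_i$ to obtain a unit vector $w\in F\subseteq B^{(i)}_{j_i}$. Applying Lemma C.3 to $U$ at each step $j\ge j_i$ of schedule $i$ gives $w\in B_R^{(i)}$.

Thus, almost surely, $B_R^{(i)}\ne\{0\}$ for some $i<c$.

**Step 4: Conclusion.** Fix $i$ and let $k=e_R^{(i)}\le K$. The estimate $\hat a_k$ and the event $\{B_R^{(i)}\ne\{0\}\}$ are $\mathcal F_R^{(i)}$-measurable. On this event, Lemma C.1 and (C.3) show that the conditional law of $a_k$ is Gaussian with nonzero covariance. It therefore has no atoms, and

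$$\Pr\big[\hat a_k=a_k,\ B_R^{(i)}\ne\{0\}\big]=0.$$

A union bound over $i$, together with Step 3, proves (D.1). □

## E Proof of Theorem 4.2

Use the schedule $e_j=1+n+\dots+n^j$. Every step has type $(n+1,0)$, and $e_R=K+1$.

Choose $\rho$ such that $\Pr[|X_t|>\rho]\le\delta/2$ for every $q$ on $\Omega$. In Steps 1 and 2, we fix $x$ with $|x|\le\rho$ and use the Gaussian prior. All constants are uniform in $x$ and in the scheme.

**Step 1: The Last Ellipsoid Is Not Small.** We have $\dim\mathcal H_{n+1}(S)\ge H_{n+1}(d-K-1)>M$. So $\mathcal Z\cap\mathcal H_{n+1}(S)$ contains a nonzero polynomial $T$.

By Lemma C.4, we may rescale $T$ so that $\nabla T(w)=w$ for a unit vector $w$, and $\max_{|z|\le1}|T|=1/(n+1)$. Then $\|T\|\le\kappa$ by (C.1).

Fix $\delta'>0$, and let $C$ be the constant of Lemma C.3 for $\delta'$. Define the deterministic positive numbers

$$r_0=1/\kappa,\qquad r_{j+1}=\frac{r_j^n}{2^nC\kappa}.$$

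Outside an event of probability at most $R\delta'$, (C.7) holds at all $R$ steps. Suppose that it does, and that $|J(0)|\le2$.

By (C.4), $r_0w\in\mathcal E_0$. If $r_jw\in\mathcal E_j$, then $\nabla T(r_jw)=r_j^nw$, and (C.7) gives $r_{j+1}w\in\mathcal E_{j+1}$. Hence $\mathcal E_R$ contains a vector of length $r_R$.

**Step 2: The Next Coefficient Cannot Be Predicted.** Let $s=\tau_{t+h}-\tau_t$, and define

$$\hat a=s^{-(K+1)}\Big(\frac{\widehat\psi}{\mu_{t+h}}-\frac{x}{\mu_t}-\sum_{k\le K}a_ks^k\Big).$$

This vector is $\mathcal F_R$-measurable, because $\mathcal F_R$ contains the outputs and $a_1,\dots,a_K$.

Consider the $\mathcal F_R$-measurable event that $|J(0)|\le2$ and $\mathcal E_R$ contains a vector of length $r_R$. On it, Lemma C.1 and (C.3) show that $a_{K+1}$ is conditionally Gaussian. Its standard deviation in some direction is at least $r_R/(4K+4)$.

Bounding the Gaussian density in that direction and using Step 1, we get for every $\eta>0$

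$$\Pr\big[\,|J(0)|\le2,\ |\hat a-a_{K+1}|\le\eta\,\big]\le R\delta'+\frac{(4K+4)\eta}{r_R}.\tag{E.1}$$

**Step 3: Passing to the Stated Distribution.** The uniform law on $\mathcal Q_K$ has density at most some $C_{\mathcal Q}$ with respect to the Gaussian prior. On $\mathcal Q_K$, we have $|J(0)|\le2$ and $p_t\le\sigma_t^{-d}$.

Now draw $f$ uniformly from $\mathcal Q_K$ and $x\sim p_t$. Integrating (E.1) over $|x|\le\rho$ gives

$$\Pr\big[\,|x|\le\rho,\ |\hat a-a_{K+1}|\le\eta\,\big]\le C_{\mathcal Q}\Big(\frac{2\rho}{\sigma_t}\Big)^d\Big(R\delta'+\frac{(4K+4)\eta}{r_R}\Big).$$

Choose first $\delta'$ and then $\eta$ so that the right side is at most $\delta/2$. These choices do not depend on $h$ or on the scheme. With probability at least $1-\delta$, we then have $|x|\le\rho$ and $|\hat a-a_{K+1}|>\eta$.

**Step 4: The Local Error.** The solution of (2.4) depends smoothly on $(f,x)$, which ranges over a compact set. So there is $C'$ such that, for all small $|s|$,

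$$\Big|z(s)-\sum_{k\le K+1}a_ks^k\Big|\le C'|s|^{K+2}.$$

On the event from Step 3, (2.3) therefore gives

$$|\widehat\psi-\psi_{t,t+h}(x)|\ge\mu_{t+h}\,|s|^{K+1}\big(\eta-C'|s|\big).$$

Finally, $s=\dot\tau_th+O(h^2)$ with $\dot\tau_t\ne0$. For sufficiently small $h_0$ and all $0<h\le h_0$, the right side is at least $bh^{K+1}$, where $b=\frac12\mu_t|\dot\tau_t|^{K+1}\eta$. □
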